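\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\title{Nonlinear Mediation Analysis with Multiple Confounded Mediators:\\ A Convex Hull Criterion for Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneity in the effect of an exposure on a set of mediators can identify natural direct and indirect effects despite unmeasured mediator-outcome confounding. Current methods of this kind take the outcome to be linear in the mediators. In this paper, we determine when linearity can be dropped, for a binary exposure whose individual effects on the mediators are independent of the confounders. With light-tailed mediators, bounded individual effects and a continuous outcome function of at most linear growth, the mediation effects are identified if and only if the convex hull of the support of the individual effects contains the origin. Otherwise, no mediation and complete mediation can produce exactly the same data. When the individual effects have a density and the mediator distribution is known, the root-$n$ rate is attainable if and only if the origin is interior to the hull. In that case the outcome function is also identified, and we give a two-step estimator which needs no parametric model for the mediators or the outcome and is asymptotically normal under smoothness conditions.
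\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of an exposure on an outcome is transmitted by intermediate variables. Natural direct and indirect effects give this question a counterfactual meaning (Robins and Greenland, 1992; Pearl, 2001), and they extend to several mediators taken jointly (VanderWeele and Vansteelandt, 2014). When all confounders are measured, these effects are identified without any assumption on functional form (Imai et al., 2010).

Randomizing the exposure does not remove confounding between the mediators and the outcome. The usual responses are sensitivity analysis (Ding and VanderWeele, 2016) and instrumental variables (Fr\"olich and Huber, 2017). A third approach uses heteroscedasticity in place of an instrument (Rigobon, 2003; Lewbel, 2012; Tchetgen Tchetgen et al., 2021). It was brought to mediation analysis by Fulcher et al.\ (2019), made multiply robust by Sun and Ye (2023), and extended to multiple mediators by Wickramarachchi, Lim and Sun (2022), henceforth WLS. WLS motivate their rank condition by a structural model in which the effect of the exposure on each mediator varies between individuals, independently of the confounders. All three mediation papers assume that the outcome is linear in the mediators, as does the factor approach of Shuai et al.\ (2023). This excludes saturation and interaction among mediators, and it leaves open whether identification comes from the heterogeneity or from the linearity.

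Nonlinear functions can sometimes be identified from a binary instrument. Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015) iterate the map between the two potential values of the regressor; Gunsilius (2026) and Holovchak et al.\ (2025) give multivariate results. D'Haultf{\oe}uille et al.\ (2024) allow the instrument a direct effect, which they recover at a point where the first-stage distribution functions cross. These arguments assume a form of rank invariance, so that one potential value determines the other. A random slope violates this assumption, and control functions then fail in general (Kasy, 2011). Hoderlein et al.\ (2017) allow random slopes, but with a linear outcome equation and a continuous excluded instrument.

In this paper, we keep the heterogeneity model of WLS and let the outcome depend on the mediators through an unknown function. The deterministic iteration above becomes a Markov chain, and the crossing point becomes its stationary distribution. Let $\C$ be the closed convex hull of the support of the individual effects on the mediators. Under the conditions of Theorems \ref{thm:iff} and \ref{thm:rate}, we obtain the following classification.
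\begin{center}
\begin{tabular}{lcc}
\toprule
Position of the origin & Effects identified & Root-$n$ rate attainable\\
\midrule
In the interior of $\C$ & yes & yes\\
On the boundary of $\C$ & yes & no\\
Outside $\C$ & no & no\\
\bottomrule
\end{tabular}
\end{center}
The rank condition of WLS says that no linear combination of the mediators moves by the same \emph{amount} in everyone. Without linearity, root-$n$ inference requires that no combination move in the same \emph{direction} in everyone. Monotonicity, which secures identification in instrumental variable analysis (Imbens and Angrist, 1994), is here the obstacle.

Section \ref{sec:notation} sets out the model, and Section \ref{sec:id} establishes the classification. Section \ref{sec:est} develops the estimator, Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} discusses limitations.

\section{Notation and assumptions}
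\label{sec:notation}

We observe $n$ independent copies of $O=(Y,A,M,X)$, with an integrable outcome $Y$, a binary exposure $A$, mediators $M\in\R^K$ and baseline covariates $X$. In terms of the potential values $M(a)$ and $Y(a,m)$, the natural effects are
\[
NDE=E\{Y(1,M(0))-Y(0,M(0))\},\qquad NIE=E\{Y(1,M(1))-Y(1,M(0))\}.
\]
Let $U$ collect the unmeasured baseline variables, including any noise in $M(0)$. Its dimension is unrestricted. We assume the following throughout.
\begin{itemize}
\item[A1.] $M=M(A)$ and $Y=Y(A,M)$.
\item[A2.] $\{Y(a,m)\}_{a,m}\perp (A,M(0),M(1))\mid X,U$.
\item[A3.] $U\perp A\mid X$, and $\pi(X)=E(A\mid X)$ is bounded away from $0$ and $1$.
\item[A4.] $M(a)=G(X,U)+aB$, where $B\perp(A,X,U)$.
\item[A5.] $E\{Y(a,m)\mid X,U\}=\theta a+f(m)+H(X,U)$, where $H(X,U)$ and $f(M(a))$ are integrable.
\item[A6.] $M(0)$ has a positive, bounded, continuous density $p_0$, and its characteristic function is nonzero on a dense set.
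\end{itemize}
Assumptions (A1)--(A3) describe an exposure randomized within levels of $X$, with $U$ confounding the mediators and the outcome. Assumption (A4) is the structural model in Section 3 of WLS, with the slopes taken to be jointly independent of $(A,X,U)$. It is stronger than the conditional mean model that suffices for their linear analysis. Assumption (A5) replaces their linear term by an unknown $f$. These assumptions give $NDE=\theta$ and $NIE=\tau-\theta$, where $\tau$ is the total effect.

Write $W=M(0)$ and $V=M(1)=W+B$. Let $Q$ be the law of $B$, $S$ its support and $\C$ the closed convex hull of $S$. When second moments exist, the rank condition of WLS reduces to nonsingularity of $\mathrm{Var}(B)$. The classification also uses a light-tail condition, of the kind familiar from the analysis of Metropolis algorithms (Roberts and Tweedie, 1996).
\begin{itemize}
\item[A7.] $p_0$ is continuously differentiable and, for some positive definite $\Omega$, the score $s=-\nabla\log p_0$ satisfies $|s(m)|\to\infty$ and $s(m)/|s(m)|-\Omega m/|\Omega m|\to0$ as $|m|\to\infty$.
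\end{itemize}
For example, (A7) holds when $W$ is any bounded vector plus independent nondegenerate normal noise. All the assumptions are preserved by invertible linear transformations of the mediators, so in proofs we take $\Omega=I$. The letter $c$ denotes finite positive constants that may change from line to line.

\section{Identification}
\label{sec:id}

\subsection{A Poisson equation}

Let $\omega_1=A/\pi(X)$ and $\omega_0=(1-A)/\{1-\pi(X)\}$. By (A3) and (A4), $A\perp(U,B)\mid X$, so that $E\{\omega_a g(M,X,U)\}=E\{g(M(a),X,U)\}$. This identifies $\tau=E\{(\omega_1-\omega_0)Y\}$, the density $p_0$ of $W$, and the density $p_1(v)=E\{p_0(v-B)\}$ of $V$, which is positive and continuous. The ratio of their characteristic functions identifies $Q$, by (A6). Hence the operator
\[
Tg(v)=E\{g(W)\mid V=v\}=\frac{1}{p_1(v)}\int g(v-b)\,p_0(v-b)\,Q(db)
\]
is identified. It defines a Markov chain, which moves from a mediator value under exposure to a draw of the value that the same individual would have had without exposure.

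Put $h(W)=E(H\mid W)$. Since $B\perp(W,H)$, we have $E(H\mid V)=Th(V)$. The weighted regressions $\mu_a(m)=E(\omega_aY\mid M=m)/E(\omega_a\mid M=m)$ are therefore $\mu_0=f+h$ and $\mu_1=\theta+f+Th$. Thus, almost everywhere,
\begin{equation}\label{eq:poisson}
\mu_1-\mu_0=\theta-(I-T)h,\qquad \mu_1-T\mu_0=\theta+(I-T)f .
\end{equation}
These are Poisson equations for the chain (Meyn and Tweedie, 2009), and the terms involving $I-T$ average to zero under a stationary distribution. Because $\int (Tg)\,wp_1=E\{w(W+B)g(W)\}$, a finite signed measure with density $wp_1$ is invariant exactly when
\begin{equation}\label{eq:stat}
p_1(m)\,w(m)=p_0(m)\,E\{w(m+B)\}\quad\text{for almost every }m .
\end{equation}
If $w\in L^1(p_1)$ solves \eqref{eq:stat}, then so does $|w|$. Indeed, $|w|$ satisfies \eqref{eq:stat} with ``$\le$'', and both sides integrate to $E|w(V)|$.

\subsection{Effects that point in every direction}

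We first show that \eqref{eq:poisson} determines $\theta$ and $f$ when $Q$ has a density $q$ and
\begin{equation}\label{eq:tail}
\limsup_{|m|\to\infty}\ p_0(m)/p_1(m)<1 .
\end{equation}
Condition \eqref{eq:tail} is a nonparametric form of heteroscedasticity: exposure thickens the tails of the mediators in every direction.

Condition \eqref{eq:tail} implies $0\in\operatorname{int}\C$. Otherwise $u^\T B\ge0$ almost surely for some unit vector $u$, so $\Pr(u^\T V<-t)\le\Pr(u^\T W<-t)$, which contradicts \eqref{eq:tail} for large $t$. Under (A7) the converse holds. Write $e=v/|v|$ and fix $\rho,\epsilon>0$. Integrating the score along the segment from $v-b'$ to $v-b$ gives
\begin{equation}\label{eq:ratio}
\frac{p_0(v-b)}{p_0(v-b')}\to\infty\ \text{ as }|v|\to\infty,\quad\text{uniformly over }|b|,|b'|\le\rho\text{ with }e^\T(b-b')\ge\epsilon .
\end{equation}
If $0\in\operatorname{int}\C$, compactness of the unit sphere gives $\rho$ and $\epsilon$ such that $Q\{|b|\le\rho,\ e^\T b\ge\epsilon\}\ge\epsilon$ for every unit vector $e$. Taking $b'=0$ in \eqref{eq:ratio} shows that $p_1/p_0\to\infty$.

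Now assume \eqref{eq:tail}. We claim that the set $\Gamma$ of finite sums of points of $S$ is all of $\R^K$. As $0\in\operatorname{int}\C$, there are $b_1,\dots,b_J\in S$ whose nonnegative combinations fill $\R^K$. Rounding the coefficients shows that every point lies within $\sum_j|b_j|$ of $\Gamma$. Since $S$ has positive Lebesgue measure, $S+S$ contains a ball by Steinhaus's theorem. Adding this ball to itself repeatedly, we find in $\Gamma$ a ball of radius larger than $\sum_j|b_j|$. The claim follows because $\Gamma+\Gamma\subset\Gamma$.

Next consider $T$ on $L^1(p_0)$. The ratio $r=p_0/p_1$ is continuous and bounded. Under the isometry $g\mapsto gp_0$, the operator $T$ becomes the map $y\mapsto r\,(q*y)$ on $L^1(\R^K)$. Choose a ball $D$ with $\sup_{D^c}r<1$. The part $y\mapsto r1_{D^c}(q*y)$ has norm less than one. The part $y\mapsto r1_D(q*y)$ is compact, since convolution with an integrable function followed by restriction to a ball is compact on $L^1$ (Brezis, 2011, Corollary 4.28). So $I-T$ is an invertible operator minus a compact one. By the Fredholm alternative, it has closed range, and its kernel has the same dimension as the space of bounded solutions of the adjoint equation
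\begin{equation}\label{eq:adj}
z(m)=\int r(m+b)\,z(m+b)\,q(b)\,db .
\end{equation}
This dimension is at least one, because $T1=1$.

The right side of \eqref{eq:adj} is continuous, so we may take $z$ continuous and \eqref{eq:adj} to hold everywhere. Equation \eqref{eq:adj} is \eqref{eq:stat} for $w=rz$, so the positive and negative parts of a solution are again solutions. A nonnegative solution that vanishes at $m$ vanishes on $m+S$, and hence on $m+\Gamma=\R^K$. Every nonzero solution therefore has a constant strict sign. The linear map $z\mapsto\int zp_0$ is then injective on solutions, and the dimension is exactly one. In particular, the kernel of $I-T$ consists of the constants.

Let $w_0$ be the solution with $\int w_0p_0=1$, and put $w_1=rw_0$ and $\nu=w_0p_0=w_1p_1$. Then $\int\nu\,(I-T)g=0$ for all $g\in L^1(p_0)$, and the closed range gives
\[
\inf_{x\in\R}\|g-x\|_{L^1(p_0)}\le c\,\|(I-T)g\|_{L^1(p_0)} .
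\]
Applying these two facts to \eqref{eq:poisson} proves the following result.

\begin{theorem}\label{thm:id}
Suppose that (A1)--(A6) and \eqref{eq:tail} hold and that $Q$ has a density. Under (A7), condition \eqref{eq:tail} is equivalent to $0\in\operatorname{int}\C$. There are bounded positive weights $w_0,w_1$, determined by the law of $(A,M,X)$, such that
\begin{equation}\label{eq:formula}
NDE=\int\{\mu_1(m)-\mu_0(m)\}\,\nu(m)\,dm=E[\{\omega_1w_1(M)-\omega_0w_0(M)\}Y].
\end{equation}
Hence $NIE$ is identified. The function $f$ is identified almost everywhere up to an additive constant. Moreover, any two structures with the same $(p_0,Q)$ satisfy
\[
|\theta-\theta'|+\inf_{x\in\R}\|f-f'-x\|_{L^1(p_0)}\le c\sum_{a=0}^1\|\mu_a-\mu_a'\|_{L^1(p_0)},
\]
where $c$ depends only on $(p_0,Q)$.
\end{theorem}

Formula \eqref{eq:formula} is the mediation formula of Pearl (2001) with the law of $M(0)$ replaced by the stationary law $\nu$. The last inequality shows that, for a given mediator distribution, recovering $f$ is a well-posed problem, unlike nonparametric instrumental regression (Newey and Powell, 2003).

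\subsection{A necessary and sufficient condition}

We now let $Q$ be any law with compact support, with or without a density, and put $\rho=\max_{b\in S}|b|$. Then $T$ maps continuous functions to continuous functions. Let $\mathcal M(Q)$ consist of all structures satisfying (A1)--(A7) in which $B\sim Q$ and $f$ is continuous with $f(m)=O(1+|m|)$. We show that $\theta$ is identified in $\mathcal M(Q)$ exactly when $0\in\C$.

\paragraph{Sufficiency.}
Suppose that $0\in\C$ and that two structures have the same observed law. By \eqref{eq:poisson} and continuity, $g=f-f'$ satisfies $Tg=g+\theta-\theta'$ everywhere. Hence $T^Ng=g+N(\theta-\theta')$.

Fix $\epsilon>0$. Every unit vector $e$ has $\max_{b\in S}e^\T b\ge0$, so $\inf_eQ\{e^\T b>-\epsilon\}>0$ by compactness. With $e=v/|v|$, \eqref{eq:ratio} then gives $\Pr(e^\T B\le-2\epsilon\mid V=v)\to0$ as $|v|\to\infty$. Since $|v-b|=|v|-e^\T b+O(1/|v|)$ on $S$, there is $\rho_1$ such that
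\[
E\{(|W|-|v|)_+\mid V=v\}\le3\epsilon\qquad\text{for }|v|\ge\rho_1 .
\]
The function $F(m)=\max(|m|,\rho_1+\rho)$ therefore satisfies $TF\le F+3\epsilon$ everywhere. Also $|g|\le c(1+F)$, with $c$ not depending on $\epsilon$. Thus
\[
N|\theta-\theta'|\le|g(0)|+c\{1+F(0)+3N\epsilon\}.
\]
Letting $N\to\infty$ and then $\epsilon\to0$ gives $\theta=\theta'$.

\paragraph{Necessity.}
Suppose that $0\notin\C$. We construct a density $p_0$ and a continuous function $g$ of at most linear growth such that
\begin{equation}\label{eq:null}
E\{g(V)-g(W)\mid V=v\}=1\qquad\text{for all }v .
\end{equation}
There is a vector $u$ with $\min_{b\in S}u^\T b=1$, attained at some $b_*\in S$. The matrix $\Lambda=uu^\T+I-b_*b_*^\T/|b_*|^2$ is positive definite and $\Lambda b_*=u$. After transforming the mediators by $\Lambda^{1/2}$, we may assume that
\[
|b_*|=1,\qquad b_*^\T b\ge1\quad\text{for all }b\in S .
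\]
Let $\kappa(t)=Q\{|b-b_*|\le\tfrac12(1+t)^{-2}\}$, which is positive and nonincreasing on $[0,\infty)$. Choose a convex, continuously differentiable $\psi$ with
\[
\psi'(t^2)\ge1+(1+t)\log\{(1+t)^2/\kappa(t)\}\qquad(t\ge0),
\]
and take $p_0(m)\propto\exp\{-\psi(|m|^2)\}$. This density satisfies (A7). Its characteristic function is analytic, so it also satisfies (A6).

Fix $v$, and put $t=|v-b_*|$ and $d=1/(1+t)$. If $|b-b_*|\le d^2/2$, then $|v-b|^2\le t^2+d$. Hence
\[
\Pr(|W|^2>t^2+2d\mid V=v)\le\frac{\exp\{-\psi(t^2+2d)\}}{\kappa(t)\exp\{-\psi(t^2+d)\}}\le\frac{\exp\{-d\,\psi'(t^2)\}}{\kappa(t)}\le d^2 .
\]
Given $V=v$ we always have $|W|^2-t^2\le c(1+t)$. It follows that
\begin{equation}\label{eq:drift}
E(|W|^2\mid V=v)\le|v-b_*|^2+\frac{c}{1+|v-b_*|}.
\end{equation}

Run the chain from $V_0=v$, and let $\xi_j=b_*^\T(V_{j-1}-V_j)-1$. The steps $V_{j-1}-V_j$ lie in $S$, so $0\le\xi_j\le c$. Expanding squares gives
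\[
|V_j+jb_*|^2-|V_{j-1}+(j-1)b_*|^2=|V_j|^2-|V_{j-1}-b_*|^2-2j\xi_j .
\]
Sum over $j$, take expectations and apply \eqref{eq:drift} to obtain
\[
2\sum_{j=1}^Nj\,E\xi_j\le|v|^2+c\,E\sum_{j=1}^N\frac1{1+|V_{j-1}-b_*|}\le|v|^2+2c(1+\log N).
\]
The last step holds because the numbers $b_*^\T(V_{j-1}-b_*)$ are at least one apart. Summing over the blocks $2^iN<j\le2^{i+1}N$, for $i\ge0$, yields
\begin{equation}\label{eq:series}
\sum_{j>N}E\xi_j\le c\,(1+|v|^2+\log N)/N .
\end{equation}
Put $g_0(v)=b_*^\T v$ and $\chi=(I-T)g_0-1$, so that $E\xi_j=T^{j-1}\chi(v)$. By \eqref{eq:series}, the series $\sum_{j\ge0}T^j\chi$ converges locally uniformly. Taking $N=\lceil1+|v|\rceil$ shows that its sum is at most $c(1+|v|)$. The function
\begin{equation}\label{eq:g}
g=g_0-\sum_{j\ge0}T^j\chi
\end{equation}
is therefore continuous and of at most linear growth, and $(I-T)g=(1+\chi)-\chi=1$. This is \eqref{eq:null}.

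For $K=1$ we need not tailor $p_0$ to $Q$. Rescale so that $S\subset[1,\rho]$, and let $p_0$ be log-concave. The laws of $B$ given $V=v$ then have monotone likelihood ratio, so $\bar b(v)=E(B\mid V=v)$ is nondecreasing. Take $g_0(v)=\int_0^vdx/\bar b(x)$ and again $\chi=(I-T)g_0-1$. Since $g_0(v)-g_0(v-b)$ lies between $b/\bar b(v)$ and $b/\bar b(v-\rho)$,
\[
0\le\chi(v)\le\bar b(v)-\bar b(v-\rho).
\]
The intervals $(V_j-\rho,V_j]$ cover each point at most $\lceil\rho\rceil$ times. Hence $\sum_{j\ge N}T^j\chi(v)\le\lceil\rho\rceil\{\bar b(v-N)-\bar b(-\infty)\}$, and \eqref{eq:g} again has the required properties.

It remains to turn \eqref{eq:null} into two structures. Take no covariates, let $A$ be a fair coin, and let $U=W$. Let $\varepsilon$ be an independent uniform variable, and choose a measurable $Z$ such that $Z(m,\varepsilon)$ has the law of $W$ given $V=m$. Define
\[
Y^{\rm I}(a,m)=a\{g(m)-g(Z(m,\varepsilon))\},\qquad Y^{\rm II}(a,m)=g(m)-g(U).
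\]
By \eqref{eq:null}, the first structure has $\theta=1$ and $f=H=0$. The second has $\theta=0$, $f=g$ and $H=-g(U)$. In both, $Y=0$ when $A=0$. In both, the law of $Y$ given $A=1$ and $M=m$ is that of $g(m)-g(W)$ given $V=m$. The observed laws coincide, and we have proved the following.

\begin{theorem}\label{thm:iff}
Let $Q$ have compact support. The natural direct and indirect effects are identified in $\mathcal M(Q)$ if and only if $0\in\C$. If $0\notin\C$, some observed data law arises both from an unconfounded structure with $(NDE,NIE)=(1,0)$ and from a confounded structure with $(NDE,NIE)=(0,1)$. When $K=1$, such a law exists for every log-concave $p_0$ satisfying (A6) and (A7), including the normal density.
\end{theorem}

\subsection{The root-$n$ rate}

Theorem \ref{thm:iff} gives identification on the boundary of $\C$, but we show next that the usual rate is lost there. Consider a favorable experiment, in which $(p_0,Q)$ is known, $Q$ has a density, there are no covariates and $A$ is a fair coin. Let
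\[
Y(a,m)=\theta a+f(m)+h(W)+\varepsilon ,
\]
where $\varepsilon$ is an independent standard normal variable. Let $\mathcal R_n$ be the minimax mean squared error for $\theta$, over $|\theta|\le1$ and continuous $f,h$ bounded by one. If (A7) holds and $0\in\operatorname{int}\C$, the sample version of \eqref{eq:formula} is unbiased with variance $O(1/n)$ uniformly over this class.

Suppose instead that $0\notin\operatorname{int}\C$. Since $Q$ has a density, $u^\T B>0$ almost surely for some $u$. The bounded function $F(m)=\arctan(u^\T m)$ has $TF<F$ everywhere, so the chain has no stationary distribution. If $w\in L^2(p_1)$ is orthogonal to $(I-T)g$ for every bounded continuous $g$, then $w$ solves \eqref{eq:stat}. So does $|w|$, which forces $w=0$. The functions $(I-T)g$ are therefore dense in $L^2(p_1)$.

Fix $t>0$ and choose a bounded continuous $g$ with $\|1-(I-T)g\|_{L^2(p_1)}\le1/t$. With $d=t/\sqrt n$, compare $(\theta,f,h)=(0,0,0)$ and $(d,-dg,dg)$. Both belong to the class for large $n$. Under the second, $Y=dA\xi+\varepsilon$ with $\xi=1-g(V)+g(W)$. If $\xi'$ is a conditionally independent copy of $\xi$ given $V$, the chi-squared divergence for one observation is
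\[
\tfrac12E\{\exp(d^2\xi\xi')-1\}=\tfrac12d^2E\{E(\xi\mid V)^2\}+O(d^4)\le\frac1{2n}+O(n^{-2}).
\]
For $n$ observations the divergence is at most $e^{1/2}-1+o(1)$, so the total variation distance $\mathrm{TV}$ is eventually below $1/2$. Le Cam's two-point bound $\mathcal R_n\ge d^2(1-\mathrm{TV})/8$ (Tsybakov, 2009, Chapter 2) gives $\liminf n\mathcal R_n\ge t^2/16$. As $t$ is arbitrary, this completes the classification.

\begin{theorem}\label{thm:rate}
Let $p_0$ satisfy (A6) and (A7), and let $Q$ have a density. Then $n\mathcal R_n$ is bounded if $0\in\operatorname{int}\C$, and $n\mathcal R_n\to\infty$ otherwise.
\end{theorem}

\section{A two-step estimation approach}
\label{sec:est}

The weights in \eqref{eq:formula} depend on $Q$, but they can be estimated without first estimating $Q$ by deconvolution. For an exposed unit $i$ and an unexposed unit $j$, the sum $M_i+M_j=W_i+W_j+B_i$ is symmetric in the confounders of the two units, whereas $H_i-H_j$ is antisymmetric. After propensity weighting, the sum of the mediators is thus an instrument for the difference of the outcomes. Sums and differences were used in a similar way by Pitman (1939) to compare variances.

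We take $\pi$ to be known, as in a randomized trial. For a function $Z$ of $O$ with values in $\R$ or a real Hilbert space, define
\[
\phi_a(t)=E(\omega_ae^{it^\T M}),\qquad\phi_a^Z(t)=E(\omega_aZe^{it^\T M}),\qquad D^Z=\phi_1^Z\phi_0-\phi_1\phi_0^Z .
\]
Let $R=Y-\theta A-f(M)$, and let $\phi_B$ be the characteristic function of $B$. Then $\phi_1=\phi_0\phi_B$ and $\phi_1^R=\phi_0^R\phi_B$. Consequently, for $d\in\R$ and $g$ integrable under $p_0$ and $p_1$,
\begin{equation}\label{eq:moment}
D^R(t)=0,\qquad D^{dA+g(M)}(t)=\phi_0(t)\,E[\{d+(I-T)g(V)\}e^{it^\T V}].
\end{equation}
The first identity is a continuum of moment conditions (Carrasco and Florens, 2000). With linear $f$ and no covariates, its value and gradient at $t=0$ give the $K+1$ conditions of WLS.

The analyst chooses a continuous positive definite kernel $k$, with reproducing kernel Hilbert space $\mathcal H$, and a number $\alpha\ge0$. Put $\sigma(t)=(1+|t|)^{-\alpha}$, and define the elements $\Phi=(A,k(M,\cdot))$ and $\iota=(1,0)$ of $\R\times\mathcal H$. Let $\mathcal L$ be the real Hilbert space of functions $\lambda$ with $\lambda(-t)=\overline{\lambda(t)}$ and
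\[
\|\lambda\|^2=\int|\lambda(t)|^2\sigma(t)^2(1+|t|)^{K+1}dt<\infty .
\]
We work under the conditions of Theorem \ref{thm:id} and use two further assumptions.
\begin{itemize}
\item[A8.] $f\in\mathcal H$, $E\{Y^2+k(M,M)\}<\infty$, and $|\phi_a|+|\phi_a^Y|+\|\phi_a^\Phi\|\le c\sigma$ for $a=0,1$.
\item[A9.] $w_1(m)=\int\lambda_*(t)\phi_0(t)e^{it^\T m}dt$ for some $\lambda_*\in\mathcal L$.
\end{itemize}
The bound in (A8) is automatic when $\alpha=0$. For integer $\alpha$, it holds if $p_a$, $\mu_ap_a$ and $m\mapsto p_a(m)k(m,\cdot)$ have integrable derivatives up to order $\alpha$. Assumption (A9) is needed only for asymptotic normality. If $|\phi_0(t)|\ge c(1+|t|)^{-\alpha'}$, it holds whenever $w_1$ lies in the $L^2$ Sobolev space of order $\alpha'-\alpha+(K+1)/2$. Section \ref{sec:ex} verifies it for normal mediators.

\subsection{First step}

Let $\widehat E_n$ denote the sample mean, and form $\widehat D^Z$ by substituting $\widehat E_n$ for $E$ in $\phi_a$ and $\phi_a^Z$. With $\mathcal T_n=\{t:\sigma(t)\ge n^{-1/2}\}$, define bounded linear operators on $\mathcal L$ by
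\[
L^Z\lambda=\int\lambda D^Z\,dt,\qquad\widehat L^Z\lambda=\int_{\mathcal T_n}\lambda\widehat D^Z\,dt ,
\]
and abbreviate $L=L^\Phi$ and $\widehat L=\widehat L^\Phi$. Let $\widehat\lambda$ minimize
\[
J_n(\lambda)=n\|\iota-\widehat L\lambda\|^2+\|\lambda\|^2 .
\]
This is a ridge problem of rank at most $n$, and it does not use the outcomes. It seeks weights that balance all functions in $\mathcal H$ between the exposure groups.

\subsection{Second step}

With $\widehat\ell(x)=\int_{\mathcal T_n}\widehat\lambda(t)e^{it^\T x}dt$, the estimators are
\begin{align*}
\widehat{NDE}&=\widehat L^Y\widehat\lambda=\frac1{n^2}\sum_{i,j}\omega_{1i}\,\omega_{0j}\,\widehat\ell(M_i+M_j)\,(Y_i-Y_j),\\
\widehat{NIE}&=\widehat E_n\{(\omega_1-\omega_0)Y\}-\widehat{NDE}.
\end{align*}
This construction adapts the minimax linear weighting of Hirshberg et al.\ (2019), who showed under unconfoundedness that such estimators can have negligible bias.

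\subsection{Inference}

We begin by linearizing the operators. For $Z\in\{R,\Phi\}$, let
\[
\zeta^Z(t)=e^{it^\T M}\{\omega_1(\phi_0Z-\phi_0^Z)-\omega_0(\phi_1Z-\phi_1^Z)\}-2D^Z,
\]
where $\phi_a$, $\phi_a^Z$ and $D^Z$ are evaluated at $t$. This variable has mean zero, and $E\|\zeta^Z(t)\|^2\le c\sigma(t)^2$ by (A8). Direct calculation gives
\[
\widehat D^Z-D^Z-\widehat E_n\zeta^Z=(\widehat\phi_1^Z-\phi_1^Z)(\widehat\phi_0-\phi_0)-(\widehat\phi_1-\phi_1)(\widehat\phi_0^Z-\phi_0^Z).
\]
Each term on the right is a product of two centered sample means, one of which has bounded summands. Its second moment is therefore at most $c/n^2$, uniformly in $t$. Outside $\mathcal T_n$ we have $\|D^Z\|\le c\sigma^2\le c\sigma/\sqrt n$. Hence $\eta_n=1_{\mathcal T_n}\widehat D^Z-D^Z-\widehat E_n\zeta^Z$ satisfies $nE\|\eta_n(t)\|^2\le c\sigma(t)^2$ for all $t$, and $nE\|\eta_n(t)\|^2\to0$ for each fixed $t$. By dominated convergence,
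\[
nE\int\|\eta_n(t)\|^2\sigma(t)^{-2}(1+|t|)^{-K-1}dt\to0 .
\]
With $\widehat E_n\zeta^Z$ in place of $\eta_n$, the same expression is bounded. The Cauchy--Schwarz inequality now gives, for each fixed $\lambda$,
\begin{equation}\label{eq:lin}
\|\widehat L^Z-L^Z\|_{\rm op}=O_p(n^{-1/2}),\qquad(\widehat L^Z-L^Z)\lambda=\widehat E_n\!\int\lambda\zeta^Z dt+o_p(n^{-1/2}).
\end{equation}

Let $\mathcal E$ be the closure of the range of $L$. By \eqref{eq:moment} and (A6), a pair $(d,g)$ is orthogonal to $\mathcal E$ exactly when $d+(I-T)g=0$ almost everywhere. The proof of Theorem \ref{thm:id} shows that then $d=0$ and $g$ is constant, in which case $\widehat D^{g(M)}=0$. So $\mathcal E$ contains both $\iota$ and the range of $\widehat L$. Since $Y=\langle(\theta,f),\Phi\rangle+R$,
\begin{equation}\label{eq:error}
\widehat{NDE}-\theta=\widehat L^R\widehat\lambda-\langle(\theta,f),\,\iota-\widehat L\widehat\lambda\rangle .
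\end{equation}
As $L^R=0$, \eqref{eq:lin} bounds this error by $O_p(1)\{J_n(\widehat\lambda)/n\}^{1/2}$. For fixed $\lambda$, $J_n(\lambda)/n$ converges in probability to $\|\iota-L\lambda\|^2$, which can be made arbitrarily small. This proves consistency.

Under (A9), \eqref{eq:moment} gives $\langle(d,g),L\lambda_*\rangle=\int\nu\,\{d+(I-T)g\}=d$ for every $(d,g)$. Thus $L\lambda_*=\iota$. Let $\lambda_0$ be the solution of $L\lambda=\iota$ with least norm. The sequence $x_n=\sqrt n(\iota-\widehat L\lambda_0)$ lies in $\mathcal E$, and it is tight by \eqref{eq:lin} and the central limit theorem in separable Hilbert spaces. Given $\epsilon>0$, there are therefore finitely many fixed $\lambda_1,\dots,\lambda_N$ such that $\min_j\|x_n-L\lambda_j\|\le\epsilon$ with probability at least $1-\epsilon$. On that event,
\[
\min_jJ_n(\lambda_0+\lambda_j/\sqrt n)\le\epsilon^2+\|\lambda_0\|^2+o_p(1).
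\]
It follows that $J_n(\widehat\lambda)\le\|\lambda_0\|^2+o_p(1)$. In particular, $\|\widehat\lambda\|=O_p(1)$ and $L(\widehat\lambda-\lambda_0)=o_p(1)$. The least-norm solution lies in the closure of the range of the adjoint of $L$, so $\langle\lambda_0,\widehat\lambda-\lambda_0\rangle=o_p(1)$. Hence
\[
n\|\iota-\widehat L\widehat\lambda\|^2+\|\widehat\lambda-\lambda_0\|^2=J_n(\widehat\lambda)-\|\lambda_0\|^2-2\langle\lambda_0,\widehat\lambda-\lambda_0\rangle\le o_p(1).
\]
By \eqref{eq:error}, $\widehat{NDE}-\theta=\widehat L^R\lambda_0+o_p(n^{-1/2})$, and \eqref{eq:lin} yields our last result.

\begin{theorem}\label{thm:est}
Under the conditions of Theorem \ref{thm:id} and (A8), $\widehat{NDE}$ and $\widehat{NIE}$ are consistent. If (A9) also holds, then with $\varphi=\int\lambda_0(t)\zeta^R(t)\,dt$,
\[
\sqrt n\begin{pmatrix}\widehat{NDE}-NDE\\ \widehat{NIE}-NIE\end{pmatrix}\xrightarrow{D}N\left\{0,\ \mathrm{Var}\begin{pmatrix}\varphi\\ (\omega_1-\omega_0)Y-\varphi\end{pmatrix}\right\}.
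\]
\end{theorem}

When the relevant limiting variance is positive, an asymptotically exact confidence interval follows without estimating $\varphi$. One computes the estimator on a fixed number of disjoint subsamples of equal size and forms the Student $t$ interval (Ibragimov and M\"uller, 2010).

\section{Examples}
\label{sec:ex}

\paragraph{The three regimes.}
Let $K=1$ and $W$ be normal, and let $B$ be uniform on $[-1,2]$, $[0,3]$ or $[1,4]$. The variance of $B$ is the same in all three cases, so the rank condition of WLS does not distinguish them. Yet they fall in the first, second and third rows of the classification. With several mediators the criterion must be checked jointly. If $B$ is uniform on $\{1\le b_1+b_2\le2,\ |b_1-b_2|\le3\}$, each mediator rises in some individuals and falls in others, and $\mathrm{Var}(B)$ is nonsingular. Nevertheless $0\notin\C$, and identification fails.

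\paragraph{Weights in closed form.}
Suppose that (A7) holds and that $q(b)=e^{\gamma^\T b}q(-b)$ for some $\gamma$. This covers symmetric slopes, with $\gamma=0$, and $B\sim N(\beta,\Delta)$, with $\gamma=2\Delta^{-1}\beta$. The bounded function $z(m)=p_1(m)e^{-\gamma^\T m}$ solves \eqref{eq:adj}, so
\[
\nu(m)\propto p_0(m)\,p_1(m)\,e^{-\gamma^\T m},\qquad w_1(m)\propto p_0(m)\,e^{-\gamma^\T m}.
\]
If $\gamma=0$ or $W$ is normal, the Fourier transform of $w_1$ has modulus proportional to $|\phi_0|$. Then $\lambda_*$ can be taken bounded, and (A9) follows from (A8) with $\alpha>K+1/2$. The mediator model in the simulations of WLS, where both $W$ and $B$ are normal, is of this type.

\paragraph{The cost of assuming linearity.}
Let $K=1$, $W\sim N(0,1)$, $B\sim N(\beta,\Delta)$ and $f(m)=m^2$, with no covariates. Then $NIE=\beta^2+\Delta$. The WLS estimator of $NIE$ converges instead to
\[
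\beta\,\frac{\mathrm{Cov}(V,V^2)-\mathrm{Cov}(W,W^2)}{\Delta}=\frac{2\beta^2(1+\Delta)}{\Delta}.
\]
For $\beta=1$ and $\Delta=1/4$, this limit is $10$ while the true effect is $1.25$. The estimator of Section \ref{sec:est} is consistent here for any $\mathcal H$ containing the quadratics, subject to (A8).

\section{Discussions}
\label{sec:disc}

Independent heterogeneity in the response of the mediators can identify mediation effects without linearity, provided that no combination of the mediators responds in one direction only. When some combination rises by at least a fixed amount in everyone, the conclusions of a linear analysis can rest entirely on its functional form. Even in the favorable case, precision may be poor. For $W\sim N(m_0,\Sigma)$ and $B\sim N(\beta,\Delta)$, the stationary law has mean $m_0-\Sigma\Delta^{-1}\beta$, which lies far from the data when the heterogeneity is small relative to the average effect.

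Our results rely on the independence in (A4) and the additivity in (A5), which rules out exposure-mediator interaction. For $K\ge2$, the counterexample in Theorem \ref{thm:iff} uses a baseline density chosen to suit $Q$, and we do not claim that identification fails at every $p_0$. We have not studied the efficiency or finite-sample behavior of the estimator, nor whether (A9) can be weakened when the mediator distribution is unknown. The exact rate of estimation when the origin lies on the boundary of $\C$ also remains open.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brezis, H. (2011). \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16, 797--834.

D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83, 1199--1210.

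D'Haultf{\oe}uille, X., Hoderlein, S. and Sasaki, Y. (2024). Testing and relaxing the exclusion restriction in the control function approach. \emph{Journal of Econometrics}, 240.

Ding, P. and VanderWeele, T. J. (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. \emph{Biometrika}, 103, 483--490.

Fr\"olich, M. and Huber, M. (2017). Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 79, 1645--1666.

Fulcher, I. R., Shi, X. and Tchetgen Tchetgen, E. J. (2019). Estimation of natural indirect effects robust to unmeasured confounding and mediator measurement error. \emph{Epidemiology}, 30, 825--834.

Gunsilius, F. (2026). A condition for the identification of multivariate models with binary instruments, with corrigendum and addendum. arXiv:2607.01429.

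Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. \emph{Journal of Econometrics}, 201, 144--169.

Holovchak, A., Saengkyongam, S., Meinshausen, N. and Shen, X. (2025). Distributional instrumental variable method. arXiv:2502.07641.

Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics}, 28, 453--468.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statistical Science}, 25, 51--71.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62, 467--475.

Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory}, 27, 663--671.

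Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics}, 30, 67--80.

Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71, 1565--1578.

Pearl, J. (2001). Direct and indirect effects. \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, 411--420.

Pitman, E. J. G. (1939). A note on normal correlation. \emph{Biometrika}, 31, 9--12.

Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics}, 85, 777--792.

Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika}, 83, 95--110.

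Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3, 143--155.

Shuai, K., Liu, L., He, Y. and Li, W. (2023). Mediation analysis with unmeasured confounding between parallel mediators and outcome. arXiv:2311.16793.

Sun, B. and Ye, T. (2023). Semiparametric causal mediation analysis with unmeasured mediator-outcome confounding. \emph{Statistica Sinica}, 33, 2593--2612.

Tchetgen Tchetgen, E. J., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. \emph{Statistical Science}, 36, 443--464.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 83, 1185--1197.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

VanderWeele, T. J. and Vansteelandt, S. (2014). Mediation analysis with multiple mediators. \emph{Epidemiologic Methods}, 2, 95--115.

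Wickramarachchi, D. S., Lim, L. H. M. and Sun, B. (2022). Mediation analysis with multiple mediators under unmeasured mediator-outcome confounding. arXiv:2205.15206.

\endgroup
\end{document}
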